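# VARIABLE SELECTION USING SPIKE AND SLAB PRIORS IN POLYNOMIAL TIME FOR ILL-CONDITIONED DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with an arbitrary design matrix and coefficients drawn from a spike and slab prior with expected model size $k$. We construct a polynomial-time estimator that recovers the signs of all coefficients. The design condition is that every $k^2$ columns, up to logarithmic factors, are linearly independent. The signal condition is that of exhaustive $l_0$ search at this order, up to $\sqrt k$ and logarithmic factors. Neither the Irrepresentable Condition nor a restricted eigenvalue or coherence condition is needed. For Gaussian covariates with any covariance matrix of polynomial condition number, $k^2(\log p)^{O(1)}$ observations give exact selection when the noise is suitably small. Without any design condition, the total squared prediction error is at most $\sigma^2k^2$ times a factor polylogarithmic in the dimensions and the signal-to-noise ratio.

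*Key words and phrases.* Irrepresentable Condition, $l_0$ norm, log-sum function, sign consistency, spike and slab prior.

## 1. Introduction

Suppose that we observe

$$y=X\beta+\varepsilon, \tag{1.1}$$

where $X$ is an $n\times p$ matrix and about $k$ entries of $\beta$ are nonzero. The spike and slab prior [16] describes this situation by making the coefficients independent, each being zero with high probability. Yen [17] approximated the resulting $l_0$ penalty by a log-sum function and minimized it by iterative reweighting. The aim was a fast method that finds the true model when the Irrepresentable Condition [22] fails. The sign consistency theorem in [17] concerns $p=o(n^{1/2})$ and well-conditioned designs. We ask how far this aim can be achieved when $p$ is much larger than $n$ and the covariates are strongly correlated.

Exhaustive search needs very little. It suffices that sets of $O(k)$ columns are linearly independent, and that the signal is large relative to the noise divided by their smallest singular value [19]. Efficient methods based on concave penalties [18, 20] or thresholding [1] also avoid the Irrepresentable Condition. However, their guarantees involve a number of columns, and hence of observations, that grows polynomially with a restricted condition number. There is evidence that a price for ill-conditioning is unavoidable for worst-case coefficients [14, 21].

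In this paper we show that, under the prior itself, the number of observations need only grow polylogarithmically with the condition number. The main step holds for every matrix $X$. From the single vector $y$, we compute a subspace of dimension about $k^2$ that contains each individual term $\beta_jx_j$ of $X\beta$, up to an error proportional to the noise level. Sign consistency, a prediction bound and a sparse approximation then follow by linear algebra.

The closest earlier result is due to Chandrasekaran, Meka and Stavropoulos [4]. For an arbitrary design and a random support, they obtain prediction error $\epsilon$ with a sample size polynomial in $k$, $\log p$ and $1/\epsilon$. Their nonzero coefficients may be arbitrary, which is more general than our assumption. Such a guarantee does not identify the model: distinguishing nearly collinear covariates requires an accuracy polynomial in the inverse condition number, and a predictor need not be sparse. To our knowledge, exact selection in polynomial time from $(k\log p)^{O(1)}$ observations was not previously known for general ill-conditioned designs, even with $\varepsilon=0$ observed to polynomial precision.

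Section 2 fixes notation and Section 3 describes the method. Section 4 states the results, and Section 5 relates them to other approaches. Section 6 discusses limitations. Proofs are in the appendices.

## 2. Notation

The $j$th column of $X$ is $x_j$, and $X_A$ consists of the columns indexed by $A$. We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}(v,W)$ for the distance from $v$ to a subspace $W$, and $S=\{j:\beta_j\ne0\}$. The smallest sparse singular value of order $m$ is

$$\phi_m=\min\big\{\|Xu\|/\sqrt n:\ \|u\|=1,\ \|u\|_0\le m\big\}.$$

The letter $c$ denotes an absolute constant that may change from line to line. Running time counts arithmetic operations, elementary functions, random draws and standard matrix decompositions over the reals.

## 3. The method

### 3.1. The Bayesian formulation

**Assumption 1.** The matrix $X$ is fixed and scaled so that $\|x_j\|\le\sqrt n$ for all $j$.

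**Assumption 2.** The $\beta_j$ are independent. With probability $\kappa_j\le\kappa\le 1$, $\beta_j$ is drawn from a symmetric density that is nonincreasing on $(0,\infty)$. Otherwise it is zero. We put $k=\kappa p$ and suppose $k\ge1$.

**Assumption 3.** The noise is independent of $\beta$, and $\varepsilon\sim\mathrm{Normal}(0,\sigma_0^2I_n)$ with $0\le\sigma_0\le\sigma$, where $\sigma>0$.

The slab densities may depend on $j$ and are unknown. The method receives $X,y,\kappa,\sigma$, a level $\delta\in(0,1)$, and a number $b\ge\sigma/\sqrt n$ intended to bound $\|\beta\|_\infty$. Define

$$\Gamma=b\sqrt n/\sigma,\qquad L=10\log(enp\Gamma),\qquad K=kL,$$

$$\rho^2=c_0KL^{14}/\delta^2,\qquad D=\lceil5K\rho^2\rceil, \tag{3.1}$$

where $c_0$ is a sufficiently large absolute constant. Apart from powers of $L$ and $\delta$, $\rho$ is $\sqrt k$ and $D$ is $k^2$.

### 3.2. The reference dictionary

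The method applies a sequence of threshold tests to residuals of $y$. Each test is chosen so that a response is almost always caused by a single covariate. Subtracting a fixed vector after a response then changes only one summand of the residual. The residual therefore remains close in law to a sum of independent terms, and the procedure can be repeated at finer scales.

A *state* at round $t$ is a pair $z=(v,f)\in\mathbb R^n\times\{-1,0,1\}^t$. Here $v$ is a possible contribution of one covariate, and $f$ records its responses to the earlier tests. A *dictionary* is a finite list of states $z$ with positive weights $\mu_z$. An entry $z$ also represents $-z$, and may be replaced by it.

Let $h=\sigma/(p\sqrt n)$. The initial dictionary $\mathcal D_0$ has empty records and consists of

$$v=lhx_j\quad\text{with weight}\quad\frac{\kappa}{l+1},\qquad 1\le j\le p,\quad1\le l\le\lfloor p\Gamma\rfloor. \tag{3.2}$$

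Its total weight is at most $k\log(1+p\Gamma)\le K$, and each weight is at least $1/(2p^2\Gamma)\ge e^{-L}$. The weight in (3.2) is $\kappa h$ times the slope of the log-sum function $\log(1+|\beta_j|/h)$ of [17]. We use it because it dominates every slab allowed by Assumption 2.

### 3.3. Construction of the tests

This part does not use $y$. For $t=0,1,\ldots$ perform the following steps. We omit the index $t$ when the round is clear.

*Step 1.* Let the $n\times t$ matrix $U$ minimize $\sum_{z\in\mathcal D_t}\mu_z\|v_z-Uf_z\|^2$. For any state $z=(v,f)$ put $d(z)=v-Uf$, and define

$$C=\sigma^2I_n+\sum_{z\in\mathcal D_t}\mu_zd(z)d(z)^T,\qquad R^2=\max_{z\in\mathcal D_t}d(z)^TC^{-1}d(z).$$

If $R\le\rho$, set $T=t$ and stop.

*Step 2.* Let $z_*$ attain the maximum and put $a=C^{-1}d(z_*)/R$. Orient each entry so that $\xi_z=a^Td(z)\ge0$. Define

$$\eta=\frac R{L^2},\qquad w=\frac R{6L^5},\qquad Q(x)=\sum_{z:\,\xi_z\ge x}\mu_z,$$

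$$\alpha=\min_{z:\,\xi_z\ge\eta}\ \frac1{\xi_z}\log\frac{e^2}{\eta^2Q(\xi_z)}. \tag{3.3}$$

Let $\theta$ be a value of $\xi_z$ attaining this minimum, and let $q=Q(\theta)$. The response function is

$$g(x)=\sin^2\psi(x),\qquad\psi(x)=\frac\pi2\min\Big\{1,\frac{(x-\theta+w)_+}{w}\Big\}.$$

Thus $g=0$ below $\theta-w$ and $g=1$ above $\theta$.

*Step 3.* For each $z=(v,f)\in\mathcal D_t$, put $(v,(f,1))$ in $\mathcal D_{t+1}$ if $\xi_z>\theta-w$, and put $(v,(f,0))$ in $\mathcal D_{t+1}$ if $\xi_z<\theta$. Each child receives the full weight $\mu_z$, even when there are two.

**Proposition 3.1.** *Every $\mathcal D_t$ has total weight at most $2K$, and*

$$\sum_{t<T}q_t\le3KL^4. \tag{3.4}$$

*In particular, $T\le6p^2\Gamma KL^4$ and every dictionary has at most $4p^2\Gamma K$ entries.*

### 3.4. Parameter estimation

For $t=0,\ldots,T-1$, compute

$$Y_t=a_t^T\big(y-U_t(J_0,\ldots,J_{t-1})^T\big). \tag{3.5}$$

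Using fresh randomness, set $J_t=\operatorname{sign}(Y_t)$ with probability $g_t(|Y_t|)$, and $J_t=0$ otherwise. Write $J=(J_0,\ldots,J_{T-1})^T$.

Let $E$ be the span of the eigenvectors of $C_T$ with eigenvalue above $2\sigma^2$. Let $W$ be the span of $E$ and the columns of $U_T$ corresponding to nonzero entries of $J$.

To select variables, put $m=\min(2D,p)$ and let $A$ index the $m$ columns of $X$ closest to $W$. Regress $y$ on $X_A$ by least squares. Keep the $j$th coefficient if its absolute value exceeds

$$s_j=\sigma\big\{2\log(2m/\delta)\,[(X_A^TX_A)^{-1}]_{jj}\big\}^{1/2}, \tag{3.6}$$

and set all other coefficients to zero. Call the result $\widehat\beta$.

By Proposition 3.1, the whole procedure takes time polynomial in $n$, $p$ and $\Gamma$, with an exponent that does not depend on $k$.

## 4. Theoretical results

Throughout this section Assumptions 1–3 hold, and $\pi_b=\mathbb P(\|\beta\|_\infty>b)$. Probabilities refer to $\beta$, $\varepsilon$ and the randomization in (3.5).

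**Theorem 4.1.** *For every design $X$, with probability at least $1-2\delta-\pi_b$,*

$$\dim W\le D\qquad\text{and}\qquad\max_{1\le j\le p}\operatorname{dist}(\beta_jx_j,W)\le2\sigma\rho. \tag{4.1}$$

The size of the signal enters (4.1) only through $L$. This is what allows nearly collinear covariates to be separated.

**Theorem 4.2.** *Suppose $\phi_m>0$, where $m=\min(2D,p)\le ck^2L^{16}/\delta^2$. Put*

$$\beta_*=\frac{3\sigma\rho}{\phi_m\sqrt n}=\frac{3\sqrt{c_0}\,L^{15/2}}{\delta}\cdot\frac{\sigma}{\phi_m}\sqrt{\frac kn}.$$

*Then*

$$\mathbb P\{\operatorname{sign}(\widehat\beta)\ne\operatorname{sign}(\beta)\}\le3\delta+\pi_b+\mathbb P\{0<|\beta_j|<\beta_*\text{ for some }j\}. \tag{4.2}$$

The model of highest posterior probability minimizes the probability of missing $S$. Hence the support of $\widehat\beta$ coincides with that model except with probability at most twice the right-hand side of (4.2).

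Since $\sigma$ is only an upper bound on the noise level, very small noise does not increase the running time. The next statement uses this fact.

**Corollary 4.1.** *Fix $c_1>0$ and let $p\to\infty$. Let the rows of $X$ be independent $\mathrm{Normal}(0,\Sigma)$ vectors, independent of $(\beta,\varepsilon)$, where $\Sigma$ is any matrix with $\Sigma_{jj}\le1/2$ and $\Lambda_{\min}(\Sigma)\ge\nu\ge p^{-c_1}$. Let the slab be $\mathrm{Normal}(0,\tau^2)$. Suppose that*

$$k^2(\log p)^{18}\le n\le p,\qquad\sigma_0\le\frac{\tau\sqrt{n\nu}}{k^{3/2}(\log p)^8}.$$

*Given $\kappa,\tau,\nu$, but not $\Sigma$, the method runs in time polynomial in $p$, and $\mathbb P\{\operatorname{sign}(\widehat\beta)=\operatorname{sign}(\beta)\}\to1$.*

The last result requires no identifiability. In particular, $X$ may have repeated columns.

**Theorem 4.3.** *For every design $X$, one can compute $\widehat y\in\mathbb R^n$ and $\widetilde\beta\in\mathbb R^p$ in time polynomial in $n,p,\Gamma$ such that, with probability at least $1-5\delta-\pi_b$,*

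$$\|\widehat y-X\beta\|^2\le c\sigma^2k^2L^{16}/\delta^3, \tag{4.3}$$

$$\|\widetilde\beta\|_0\le ck^2L^{17}/\delta^2,\qquad\|X(\widetilde\beta-\beta)\|^2\le c\sigma^2k^3L^{17}/\delta^4. \tag{4.4}$$

After division by $n$, these are rates of order $1/n$ with only logarithmic dependence on the signal size.

## 5. Connection with other approaches

Candès and Plan [3] proved that the lasso selects the correct model for random supports and signs, provided the coherence is of order $1/\log p$ and $k$ is small relative to $p/\|X\|_{\mathrm{op}}^2$ for unit columns. The posterior samplers of Kumar et al. [12, 13] work at all signal-to-noise ratios, but for nearly isometric designs. Lattice reduction can recover coefficients from very few observations [7], but it relies on arithmetic structure and extremely small noise.

Kelner et al. treated ill-conditioned Gaussian designs with additional structure: low treewidth [9], few outlying eigenvalues [10], or latent variables [11]. For general covariance and worst-case coefficients, the reductions in [2, 11] suggest that efficient algorithms need about $k^2$ observations at least, and we know of no upper bound polynomial in $k$ and $\log p$. Corollary 4.1 gives such an upper bound under the prior. Those lower bounds do not apply to our model.

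Several ingredients have familiar sources. Preprocessing an arbitrary design to suit random supports is the idea of [4]. Whitening, locating an extreme point and tracking a determinant is used in outlier removal [6]. Subtracting detected components goes back to matching pursuit [15]. Lemma B.2 is a discrete version of the standard bound on total variation by the Hellinger process [8]. The new element is the construction of tests, through (3.3), whose responses are nearly additive over the covariates. It preserves independence through all scales of the design.

## 6. Concluding remarks

Under a spike and slab prior, the gap between exhaustive search and polynomial-time variable selection is at most polynomial in $k$ and $L$, whatever the correlations. We do not know whether the order $k^2$ in the design condition can be reduced to $k$, or whether the factor $\sqrt k$ in $\beta_*$ can be removed. The running time is polynomial in $\Gamma$ rather than $\log\Gamma$. The logarithmic powers have not been optimized, and we make no claim of practical efficiency. Whether the reweighting algorithm of [17], suitably initialized, has a comparable guarantee remains open.

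## APPENDIX A: PROOF OF PROPOSITION 3.1

We begin with the properties of a single test. Since $R>\rho$ in Steps 2 and 3, we have $\eta\ge L^5$, and $L\ge10$.

**Lemma A.1.** *In each round $t<T$,*

$$\sigma^2\|a\|^2+\sum_z\mu_z\xi_z^2=1,\qquad\max_z\xi_z=R,\qquad R^2\le e^L, \tag{A.1}$$

$$0<\alpha\le L/R,\qquad\theta\ge2R/L, \tag{A.2}$$

$$Q(x)\le e^2\eta^{-2}e^{-\alpha x}=qe^{\alpha(\theta-x)}\qquad(x\ge\eta). \tag{A.3}$$

*The entries having two children have total weight at most $q/(3L^4)$.*

*Proof.* The first identity is $a^TCa=1$. The Cauchy–Schwarz inequality gives $\xi_z\le R$, with equality at $z_*$. All weights are at least $e^{-L}$, so $R^2\le e^L$.

By (A.1), $Q(x)\le\eta^{-2}$ for $x\ge\eta$. Each logarithm in (3.3) is therefore at least 2, so $\alpha\theta\ge2$. Taking $z=z_*$ in (3.3) gives $\alpha\le L/R$. This proves (A.2).

The inequality in (A.3) holds by definition at every point $\xi_z\ge\eta$, with equality at $\theta$. For other $x\ge\eta$, either $Q(x)=0$ or $Q(x)$ equals its value at the next such point. This proves (A.3). Finally, $\theta-w\ge\eta$ and $\alpha w\le1/(6L^4)$, so

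$$Q(\theta-w)-Q(\theta)\le(e^{\alpha w}-1)q\le q/(3L^4).\qquad\square$$

*Proof of Proposition 3.1.* The normal equations in Step 1 imply that, for every $n\times t$ matrix $U'$,

$$C_t\preceq\sigma^2I_n+\sum_{z\in\mathcal D_t}\mu_z(v_z-U'f_z)(v_z-U'f_z)^T. \tag{A.4}$$

Let $\Phi_t=\log\det(C_t/\sigma^2)\ge0$. In a round that does not stop, put

$$u=q^{-1}\sum_{\xi_z\ge\theta}\mu_zd(z).$$

Applying (A.4) at round $t+1$ with $U'=(U_t,u)$ gives

$$C_{t+1}\preceq C_t-quu^T+\sum_{\theta-w<\xi_z<\theta}\mu_z(d(z)-u)(d(z)-u)^T.$$

Here $u^TC_t^{-1}u\ge(a^Tu)^2\ge\theta^2$. Also $(d(z)-u)^TC_t^{-1}(d(z)-u)\le4R^2$, because $u$ is an average of dictionary residuals. Concavity of $\log\det$ and Lemma A.1 yield

$$\Phi_{t+1}-\Phi_t\le-\frac{4qR^2}{L^2}+\frac{4qR^2}{3L^4}\le-\frac{2q_tR_t^2}{L^2}. \tag{A.5}$$

Suppose inductively that rounds $0,\ldots,t$ do not stop and that their dictionaries have weight at most $2K$. Since $\|v_z\|\le\sigma\Gamma$, (A.4) with $U'=0$ shows that, for $s\le t$, the eigenvalues of $C_s/\sigma^2$ lie in $[1,1+2K\Gamma^2]\subset[1,e^{L-1}]$. On this interval,

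$$\log x\le(1+\log x)(1-1/x)\le L(1-1/x).$$

Moreover,

$$\operatorname{tr}(I_n-\sigma^2C_s^{-1})=\sum_z\mu_zd(z)^TC_s^{-1}d(z)\le2KR_s^2. \tag{A.6}$$

Thus $\Phi_s\le2KLR_s^2$, and (A.5) gives

$$\Phi_{s+1}\le\Phi_s\exp\{-q_s/(KL^3)\}.$$

We have $\Phi_0\le nL\le e^L$. By (A.5) and $\Phi_{t+1}\ge0$, we also have $\Phi_t\ge q_t\ge e^{-L}$. Hence $\sum_{s<t}q_s\le2KL^4$. As $q_t\le1$, it follows that $\sum_{s\le t}q_s\le3KL^4$. By Lemma A.1, the weight of $\mathcal D_{t+1}$ is at most

$$K+\sum_{s\le t}\frac{q_s}{3L^4}\le2K.$$

This closes the induction. Every weight, and so every $q_s$, is at least $1/(2p^2\Gamma)$. The bounds on $T$ and on the dictionary sizes follow. $\square$

## APPENDIX B: PROOF OF THEOREM 4.1

Replace each $\beta_j$ with $|\beta_j|>b$ by zero. This changes the data with probability at most $\pi_b$, and we work with the modified coefficients in all remaining proofs. Round toward zero by setting

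$$\bar\beta_j=h\operatorname{sign}(\beta_j)\lfloor|\beta_j|/h\rfloor,\qquad v_j=\bar\beta_jx_j.$$

Then $y=\sum_jv_j+\Delta+\varepsilon$, where $\|\Delta\|\le ph\sqrt n=\sigma$.

We define two processes of states $Z_j=(v_j,f_j)$, $j=1,\ldots,p$. Both start from the same law of $(\beta,\varepsilon)$ and from empty records. In round $t$, put $\xi_j=a^Td(Z_j)$, which may have either sign, and

$$Y=a^T\Big(y-U\sum_jf_j\Big)=\sum_j\xi_j+a^T\Delta+a^T\varepsilon.$$

* In the *actual process*, draw $J_t$ from $Y$ as in Section 3.4. Append $J_t$ to the record of the first index maximizing $|\xi_j|$, and append zero to all other records.
* In the *independent process*, append $\operatorname{sign}(\xi_j)$ to $f_j$ with probability $g(|\xi_j|)$, and zero otherwise, independently over $j$.

Denote the laws of the whole trajectories, including $(\beta,\varepsilon)$, by $\mathbb P$ and $\mathbb P^*$. A nonzero appended entry is called a *move*. Under $\mathbb P$, the sum $\sum_jf_j$ is exactly the vector $J$ computed by the method. Under $\mathbb P^*$ we define $J=\sum_jf_j$ and obtain all outputs from it by the same formulas.

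Under $\mathbb P^*$, at every round, the $Z_j$ are independent, symmetric and independent of $\varepsilon$. Furthermore, for every even function $F\ge0$ with $F(0)=0$,

$$\sum_j\mathbb E^*F(Z_j)\le\sum_{z\in\mathcal D_t}\mu_zF(z). \tag{B.1}$$

For $t=0$, monotonicity of the slab gives $\mathbb P(|\bar\beta_j|=lh)\le\kappa/(l+1)$ for $l\ge1$, which proves (B.1). For the induction step, consider the conditional expectation of $F$ after one transition, as a function of the current state. It is even and vanishes at zero. At a dictionary entry, it is at most the sum of $F$ over the children of that entry. Applying (B.1) to this function completes the induction.

In particular, under $\mathbb P^*$ every $Z_j$ belongs to $\{0\}\cup\pm\mathcal D_t$ almost surely, and

$$\sigma^2\|a\|^2+\sum_j\mathbb E^*\xi_j^2\le1,\qquad\sum_j\mathbb P^*(|\xi_j|\ge x)\le Q(x)\quad(x>0). \tag{B.2}$$

Given the past, let $P_t$ and $P_t^*$ be the two distributions of the appended vector $\omega\in\{-1,0,1\}^p$. Define

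$$H_t=1-\sum_\omega\sqrt{P_t(\omega)P_t^*(\omega)}.$$

**Lemma B.1.** *For every $t<T$, $\mathbb E^*H_t\le cq_t/w_t^2$.*

*Proof.* Call $j$ *large* if $|\xi_j|\ge\eta$. Only large indices can move in the independent process. Put

$$G=a^T\varepsilon+\sum_j\xi_j\mathbb I(|\xi_j|<\eta),\qquad\bar G=|G|+1.$$

Since $|a^T\Delta|\le1$, the statistic $Y$ differs from the sum of the large $\xi_j$ by at most $\bar G$.

Symmetry, (B.2), and $\cosh x\le1+x^2$ for $|x|\le2$ give $\mathbb E^*e^{sG}\le e^{s^2}$ for $|s|\le2/\eta$. Therefore $\mathbb E^*\cosh(2G/\eta)-1\le c/\eta^2$ and $\mathbb E^*e^{|G|/\eta}\le c$. As $x^2e^x\le c(\cosh2x-1)$ for $x\ge0$, we obtain

$$\mathbb E^*\big[\bar G^2e^{\bar G/\eta}\big]\le c. \tag{B.3}$$

By (A.2), $\alpha\le1/(L\eta)$ and $\theta\ge2L\eta$. We split the expectation according to the number of large indices.

*No large index.* Here $H_t=0$ unless $\bar G>\theta-w$. By (B.3) and $q=e^2\eta^{-2}e^{-\alpha\theta}$, this event has probability at most

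$$c\eta^{-2}e^{-\theta/\eta}\le cqe^{-\theta/(2\eta)}\le cqe^{-L}\le cq/R^2\le cq/w^2.$$

*Exactly one large index $j$.* If $\bar G<w$, then $Y$ and $\xi_j$ have the same sign. Both transitions are then supported on the same two outcomes, and

$$H_t=1-\cos\{\psi(|Y|)-\psi(|\xi_j|)\}\le2\bar G^2/w^2.$$

The bound $H_t\le2\bar G^2/w^2$ is trivial if $\bar G\ge w$. In addition, $H_t=0$ unless $|\xi_j|+\bar G>\theta-w$.

On the present event $G$ equals $G_j$, the same sum with its $j$th term omitted, and $G_j$ is independent of $\xi_j$. The contribution of index $j$ is therefore at most $2w^{-2}\mathbb E^*F_j(|G_j|+1)$, where

$$F_j(x)=x^2\,\mathbb P^*\{|\xi_j|\ge\max(\eta,\theta-w-x)\}.$$

The omitted term is symmetric and independent of $G_j$, so $\mathbb P^*(|G_j|>x)\le2\mathbb P^*(|G|>x)$. Since $F_j$ is nonnegative and nondecreasing on $[0,\infty)$, we get $\mathbb E^*F_j(|G_j|+1)\le2\mathbb E^*F_j(\bar G)$. Summing over $j$ and using (B.2), (A.3) and (B.3), the total contribution is at most

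$$4w^{-2}q\,\mathbb E^*\big[\bar G^2e^{\alpha(w+\bar G)}\big]\le cq/w^2.$$

*At least two large indices.* Neither process moves unless

$$\bar G+\sum_{j\text{ large}}|\xi_j|>\theta-w. \tag{B.4}$$

Let $M_j=\mathbb E^*[e^{\alpha|\xi_j|}\mathbb I(|\xi_j|\ge\eta)]$ and $M=\sum_jM_j$. By (B.2) and Lemma A.1,

$$M\le e^{\alpha\eta}Q(\eta)+\alpha\int_\eta^Re^{\alpha x}Q(x)\,dx\le\frac{e^2(1+L)}{\eta^2}\le1.$$

For each $j$ and either choice of sign,

$$\mathbb E^*\exp\big\{\pm\alpha\xi_j\mathbb I(|\xi_j|<\eta)+\alpha|\xi_j|\mathbb I(|\xi_j|\ge\eta)\big\}\le1+\alpha^2\mathbb E^*\xi_j^2+M_j.$$

Apply the exponential Markov inequality to (B.4), use $e^{\alpha|G|}\le e^{\alpha G}+e^{-\alpha G}$, and sum over the choice of two large indices. By independence, the contribution of this case is at most

$$2e^{-\alpha(\theta-w-1)}e^{\alpha^2+M}\sum_{i<j}M_iM_j\le ce^{-\alpha\theta}M^2\le\frac{cqL^2}{\eta^2}\le\frac{cq}{w^2}.$$

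Adding the three contributions proves the lemma. $\square$

**Lemma B.2.** *Let $H=\sum_{t<T}\mathbb E^*H_t$. The total variation distance between $\mathbb P$ and $\mathbb P^*$ is at most $2\sqrt{2H}+10H$.*

*Proof.* Under $\mathbb P^*$, let $\zeta_t=\{P_t(\omega_t)/P_t^*(\omega_t)\}^{1/2}-1$, where $\omega_t$ is the realized outcome. Given the past, $\zeta_t$ has mean $-H_t$ and second moment at most $2H_t$. Orthogonality of martingale differences gives $\mathbb E^*|\sum_t\zeta_t|\le H+\sqrt{2H}$.

The total variation distance equals $\mathbb E^*(1-\prod_t(1+\zeta_t)^2)_+$, and

$$\Big(1-\prod_t(1+\zeta_t)^2\Big)_+\le2\Big|\sum_t\zeta_t\Big|+4\sum_t\zeta_t^2.$$

This inequality is trivial if $\sum_t\zeta_t^2>1/4$. Otherwise it follows from $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Taking expectations finishes the proof. $\square$

*Proof of Theorem 4.1.* Since $w_t\ge\rho/(6L^5)$, Lemma B.1 and (3.4) give

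$$H\le cKL^{14}/\rho^2=c\delta^2/c_0.$$

For $c_0$ large enough, Lemma B.2 yields

$$|\mathbb P(\mathcal E)-\mathbb P^*(\mathcal E)|\le\delta\quad\text{for every event }\mathcal E. \tag{B.5}$$

Under $\mathbb P^*$ the expected number of moves is at most $\sum_tQ_t(\theta_t-w_t)\le6KL^4$. Let $\mathcal E_0$ be the event that there are at most $6KL^4/\delta$ moves and that every final state lies in $\{0\}\cup\pm\mathcal D_T$. Then $\mathbb P^*(\mathcal E_0)\ge1-\delta$, and so $\mathbb P(\mathcal E_0)\ge1-2\delta$.

Consider the actual process on $\mathcal E_0$. The bound (A.6) also holds at round $T$, where $R_T\le\rho$. Each eigenvalue of $C_T$ above $2\sigma^2$ contributes more than $1/2$ to that trace. Hence

$$\dim W\le4K\rho^2+6KL^4/\delta\le D.$$

The stopping rule also gives

$$\operatorname{dist}(d(Z_j),E)^2\le2\sigma^2d(Z_j)^TC_T^{-1}d(Z_j)\le2\sigma^2\rho^2.$$

In the actual process, a record can be nonzero only in rounds with $J_t\ne0$. Thus $U_Tf_j\in W$. Since $v_j=d(Z_j)+U_Tf_j$,

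$$\operatorname{dist}(v_j,W)\le\sqrt2\,\sigma\rho. \tag{B.6}$$

Finally $\|\beta_jx_j-v_j\|\le\sigma$, which proves (4.1). $\square$

## APPENDIX C: PROOFS OF THEOREM 4.2 AND COROLLARY 4.1

*Proof of Theorem 4.2.* Under $\mathbb P^*$, the vector $J$, and hence the set $A$, is independent of $\varepsilon$. Gaussian tail bounds show that the event

$$\mathcal E_1=\big\{|[(X_A^TX_A)^{-1}X_A^T\varepsilon]_j|\le s_j\text{ for all }j\in A\big\}$$

has $\mathbb P^*$-probability at least $1-\delta$. By (B.5), $\mathbb P(\mathcal E_0\cap\mathcal E_1)\ge1-3\delta$. Work on this event, and suppose that $|\beta_j|\ge\beta_*$ for all $j\in S$.

We first show that $S\subset A$. This is clear if $m=p$, so let $m=2D$. The projection of $X_A$ onto $W$ has rank at most $D$, and every singular value of $X_A$ is at least $\phi_m\sqrt n$. The Eckart–Young theorem gives

$$\sum_{j\in A}\operatorname{dist}(x_j,W)^2\ge(m-D)n\phi_m^2=mn\phi_m^2/2.$$

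Some column in $A$ is therefore at distance at least $\phi_m\sqrt{n/2}$ from $W$, and every strictly closer column belongs to $A$. For $j\in S$, (4.1) gives

$$\operatorname{dist}(x_j,W)\le2\sigma\rho/\beta_*=\tfrac23\phi_m\sqrt n<\phi_m\sqrt{n/2}.$$

Thus $S\subset A$.

It follows that the least squares coefficient of each $j\in A$ is within $s_j$ of $\beta_j$. All null coefficients are removed by (3.6). Since $K\le\rho^2$ and $1/\delta\le\rho$, we have $2m/\delta\le c\rho^5$. For large $c_0$ this implies

$$2s_j\le\frac{2\sigma\sqrt{2\log(2m/\delta)}}{\phi_m\sqrt n}<\beta_*.$$

Hence every nonzero coefficient is kept with the correct sign. $\square$

*Proof of Corollary 4.1.* Choose

$$\sigma=\frac{\tau\sqrt{n\nu}}{k^{3/2}(\log p)^8},\qquad b=2\tau\sqrt{\log p},\qquad\delta=(\log p)^{-1/4}.$$

Then $1\le\Gamma\le p^{O(1)}$, $L=O(\log p)$ and $\pi_b\le2k/p^2$. Moreover $m=O(k^2(\log p)^{33/2})$, so $m\log p=o(n)$.

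Chi-squared tail bounds give Assumption 1 with probability tending to one. An $n\times m$ standard Gaussian matrix has smallest singular value at least $\sqrt n-\sqrt m-x$ with probability at least $1-e^{-x^2/2}$ [5]. Take $x=\sqrt n/4$, and apply this bound to each set of $m$ columns after whitening. A union bound gives $\phi_m\ge\sqrt\nu/2$ with probability tending to one.

Condition on such a design. The last probability in (4.2) is at most $k\beta_*/\tau=O((\log p)^{-1/4})$, and the result follows. $\square$

## APPENDIX D: PROOF OF THEOREM 4.3

Put $B=I_n-\sigma^2C_T^{-1}$ and define

$$\widehat y=U_TJ+B(y-U_TJ).$$

With $r=\sum_jd(Z_j)$ at the final round,

$$\widehat y-X\beta=B\varepsilon-(I_n-B)r-(I_n-B)\Delta.$$

Under $\mathbb P^*$, $r$ is centered and independent of $\varepsilon$. By (B.1), its covariance is at most $C_T-\sigma^2I_n$. Since $(I_n-B)(C_T-\sigma^2I_n)=\sigma^2B$,

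$$\mathbb E^*\|B\varepsilon-(I_n-B)r\|^2\le\sigma^2\operatorname{tr}\{B^2+(I_n-B)B\}=\sigma^2\operatorname{tr}B\le2\sigma^2K\rho^2.$$

Consequently $\mathbb E^*\|\widehat y-X\beta\|^2\le4\sigma^2K\rho^2+2\sigma^2\le\sigma^2D$.

To construct $\widetilde\beta$, put $\gamma=2\sigma\rho$ and list the vectors in (3.2) that lie within $\gamma$ of $W$. Repeatedly choose a listed vector whose distance from the span of those already chosen exceeds $3\gamma$, until none remains. Let $A'$ index the corresponding columns, and let $\widetilde\beta$ be the least squares fit on $A'$. Write $\Pi$ for the projection onto their span.

Under $\mathbb P^*$, $A'$ is independent of $\varepsilon$. By Markov's inequality, each of

$$\|\widehat y-X\beta\|^2\le\sigma^2D/\delta,\qquad\|\Pi\varepsilon\|^2\le\sigma^2|A'|/\delta,\qquad|S|\le k/\delta$$

fails with $\mathbb P^*$-probability at most $\delta$. By (B.5), all three hold together with $\mathcal E_0$ with $\mathbb P$-probability at least $1-5\delta$. On this event (4.3) holds.

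We next bound $s=|A'|\le n$. Suppose $s>D$, and form the matrix of the chosen vectors. By Gram–Schmidt, the product of its singular values exceeds $(3\gamma)^s$. Each of its $D$ largest singular values is at most $\sigma\Gamma\sqrt n$. By the Eckart–Young theorem, the squares of the others sum to at most $s\gamma^2$. Their product is therefore at most

$$\gamma^{s-D}\{s/(s-D)\}^{(s-D)/2}\le\gamma^{s-D}e^{D/2}.$$

Thus $3^s\le(\sigma\Gamma\sqrt{en}/\gamma)^D\le e^{DL}$. In all cases $|A'|\le DL$.

By (B.6), each nonzero $v_j$ is listed, up to sign, and so lies within $3\gamma$ of the span of $X_{A'}$. Hence

$$\|X(\widetilde\beta-\beta)\|^2=\|(I_n-\Pi)X\beta\|^2+\|\Pi\varepsilon\|^2\le(3\gamma k/\delta+\sigma)^2+\sigma^2DL/\delta.$$

Substituting (3.1) gives (4.4). $\square$
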